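# Characterizing Analytic Shrinkage for Arbitrary Dependence Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Analytic shrinkage regularizes a sample covariance matrix with an intensity computed from a closed formula. Bartz and Müller proved that the relative error of this intensity vanishes for arbitrary spectra, under six assumptions which include eighth moments and weak fourth-order dependence. We show that the dependence assumption is unnecessary. For $n=O(p^2)$ observations in dimension $p$ and an optimal intensity bounded away from one, the formula is ratio-consistent if and only if a Lindeberg condition holds. Under $q\ge4$ moments of the norm of an observation, its worst-case mean squared relative error has the exact order $\min(\sqrt n,p)^{-(q-4)/(q-2)}+n^{3-q/2}$, for all $n$ and $p$. No estimator avoids the first term, and a median of five analytic intensities avoids the second. Finally, we prove consistency of orthogonal complement shrinkage without a spike model, uniformly over the removed directions.

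## 1 Introduction

Discriminant analysis, portfolio selection and many other procedures start from an estimate of a covariance matrix $C$. When the dimension $p$ is not small compared with the number of observations $n$, the sample covariance $S$ is too noisy for this purpose. A common remedy is to pull it towards $T=p^{-1}\operatorname{tr}(S)I$:

$$C^{sh}=(1-\lambda)S+\lambda T. \tag{1}$$

Ledoit and Wolf [1] gave an analytic estimate $\hat\lambda$ of the best intensity $\lambda^*$. Bartz and Müller [2] observed that the theory behind it excludes the large eigenvalues found in real data. Their main theorem admits such eigenvalues and shows that the expected squared relative error of $\hat\lambda$ tends to zero. It keeps the eighth moments and the restriction on fourth-order dependence from [1], and it gives no rate.

This paper determines what consistency requires and how fast it occurs. First, we show that the tails of the data already limit the effect of fourth-order dependence. This leads to necessary and sufficient conditions for consistency. Second, we find the exact worst-case order of the error studied in [2]. Five of the six assumptions made there can be deleted, and the critical number of moments is six. Third, we give a modified formula which is minimax rate-optimal for any number of moments above four. The same ideas extend the second consistency theorem of [2], on orthogonal complement shrinkage. All proofs are in the supplemental material.

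## 2 Overview of analytic shrinkage and its consistency

Let $x_1,\dots,x_n$ be iid copies of a centered vector $x\in\mathbb R^p$, where $n,p\ge2$. Let $\gamma_1\ge\dots\ge\gamma_p$ be the eigenvalues of $C=\mathbb E xx^\top$, and let $S=n^{-1}\sum_sx_sx_s^\top$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{op}$ for the Euclidean, Frobenius and operator norms. A bar denotes a sample mean. Put

$$Z=xx^\top-p^{-1}|x|^2I,\quad D=\mathbb EZ,\quad W=Z-D,\quad d=\|D\|,\quad v=\mathbb E\|W\|^2.$$

We assume $0<v<\infty$ throughout. Since $S-T=\bar Z$, the minimizer of $\mathbb E\|C^{sh}-C\|^2$ is

$$\lambda^*=\frac{v}{v+nd^2}.$$

Unbiased estimates of $v$ and $d^2$ are

$$\hat v=\frac1{n-1}\sum_s\|Z_s-\bar Z\|^2,\qquad \hat u=\frac1{n(n-1)}\sum_{s\ne t}\langle Z_s,Z_t\rangle. \tag{2}$$

They satisfy $\hat v+n\hat u=n\|S-T\|^2$. The analytic intensity of [2], capped at one as in [1], is therefore

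$$\hat\lambda=\min\left\{1,\ \frac{\sum_{i,j}\{\widehat{\operatorname{Var}}(S_{ij})-\widehat{\operatorname{Cov}}(S_{ij},T_{ij})\}}{\|S-T\|^2}\right\}=\frac{\hat v}{\hat v+n\hat u_+}, \tag{3}$$

with value one if a denominator vanishes. As in [2], we assess an estimator $\check\lambda$ by

$$m(\check\lambda)=\mathbb E\big[(\check\lambda/\lambda^*-1)^2\big].$$

We call it *ratio-consistent* if $\check\lambda/\lambda^*\to1$ in probability. The cap is not written in [2], but $m$ can be infinite without it (Section 6).

**Known consistency results** Theorem 3 of [2] states that $m(\hat\lambda)\to0$ as $n,p\to\infty$ under the following assumptions. Here $y_i$ are the coordinates of $x$ in the eigenbasis of $C$.

- **A1′**: $p/n$ has a limit.
- **A2′**, **A5**: the average eighth moment of the coordinates of $x$ is bounded above, and their average variance is bounded below.
- **A3′**: the average of $\operatorname{Cov}(y_iy_j,y_ky_l)^2$ over distinct indices tends to zero.
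- **A4**: the eigenvalue dispersion grows like a nonnegative power of $p$.
- **A6**: moment ratios are bounded. The part we use is $(1+\beta_4)\gamma_i^2\le\mathbb Ey_i^4\le(1+\alpha_4)\gamma_i^2$ with $\beta_4>0$, and $\mathbb Ey_i^8\le(1+\alpha_8)(\mathbb Ey_i^4)^2$.

The extensions to several targets [3] and to an unknown mean [4] retain eighth moments and a condition like A3′. Other work lowers the moment order by using different estimators in a structured model: linear images of independent coordinates [5], mixed moments which factorize up to order four [6], or elliptical laws [7]. Lewis [8] derives a formula for general finite fourth moments and justifies its kurtosis estimate by the law of large numbers.

Utpala and Sriperumbudur [9] treat the problem as shrinkage of a mean in a Hilbert space, as we do. They obtain rates for the intensity for a fixed law under Bernstein moment conditions. We know of no earlier necessary condition or minimax rate for the estimation of $\lambda^*$.

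## 3 Implicit bounds on fourth-order dependence

The denominator of $\hat\lambda$ is stable if the noise $W$ is spread over many matrix directions, or if the signal $D$ dominates it. We measure the concentration of the noise in one direction, its tails, and the size of the problem by

$$\kappa=\sup_{\|A\|=1}\frac{\mathbb E\langle W,A\rangle^2}{v},\qquad \eta(L)=\frac{\mathbb E[\|W\|^2\mathbf 1\{\|W\|>L\sqrt v\}]}{v},\qquad \rho=\frac1{\min(\sqrt n,p)}.$$

**Theorem 1** (tails control dependence). *For every law of $x$ and every $L\ge1$,*

$$\kappa\lambda^*\le\eta(L)+16L\rho .$$

Dependence can keep $\kappa$ away from zero. For observations of moderate length, however, this forces a large eigenvalue of $C$, which makes $D$ large and $\lambda^*$ small. Only the product $\kappa\lambda^*$ enters our bounds on the relative error.

## 4 Analytic shrinkage for arbitrary dependence structures

**Conditions for consistency** Consider a sequence of models with $n\to\infty$ and arbitrary $p=p_n\ge2$.

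**Assumption L** (Lindeberg condition). *For every $\epsilon>0$, $\eta(\epsilon\sqrt n)\to0$.*

**Assumption N** (no dominant noise direction). *$\kappa\lambda^*\to0$.*

**Theorem 2** (characterization of consistency).

1. *If **L** and **N** hold, then $\hat\lambda$ is ratio-consistent.*
2. *If $\limsup\lambda^*<1$ and $\hat\lambda$ is ratio-consistent, then **L** and **N** hold.*
3. *If $n=O(p^2)$, then **L** implies **N**. If $n/p^2\to\infty$, there are two sequences of models with **L** and $\limsup\lambda^*<1$ such that no estimator is ratio-consistent on both.*

Thus, for $n=O(p^2)$ and $\limsup\lambda^*<1$, ratio consistency is equivalent to **L**. This covers proportional growth as well as $p\gg n$. The condition $\limsup\lambda^*<1$ holds in the setting of [2], by Theorem 4 there. If $\|W\|^2/v$ is uniformly integrable, Theorem 1 shows that **L** and **N** hold whenever $n,p\to\infty$.

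**Rates of convergence** For the mean squared error we use one assumption, which involves only the length of $x$ and the scale $v$.

**Assumption M** ($q$ moments). *$(\mathbb E|x|^q)^{2/q}\le K\sqrt v$.*

Let $\mathcal M(q,K)$ be the set of centered laws on $\mathbb R^p$ which satisfy it. We always have $v\ge(\operatorname{tr}C)^2-\operatorname{tr}C^2$. Hence **M** holds, for example, if $|x|^2/\operatorname{tr}C$ has a bounded moment of order $q/2$ and $\gamma_1/\operatorname{tr}C$ stays away from one.

**Theorem 3** (exact rate of analytic shrinkage). *Let $q\ge4$ and $K\ge8$. For all $n,p\ge2$,*

$$\sup_{\mathcal M(q,K)}m(\hat\lambda)\ \asymp\ \min(\sqrt n,p)^{-\frac{q-4}{q-2}}+n^{3-q/2},$$

*where the constants in the upper and lower bound depend only on $q$ and $K$.*

So $m(\hat\lambda)\to0$ uniformly as $n,p\to\infty$ exactly when $q>6$. For $4<q<6$ the formula is ratio-consistent, yet its worst-case mean squared error diverges: one outlier can raise $\hat\lambda$ from order $1/n$ to order one.

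**Corollary 1** (A6 suffices). *Under **A6** alone, $m(\hat\lambda)\le c\,(n^{-1/3}+p^{-2/3})$, where $c$ depends only on $\alpha_4,\alpha_8,\beta_4$.*

## 5 Median and orthogonal complement shrinkage

**Median shrinkage** The outlier term can be removed by the median device of Nemirovsky and Yudin [10]. For $n\ge10$, take five disjoint blocks of $\lfloor n/5\rfloor$ observations. Let $\hat v_j,\hat u_j$ be the estimates (2) computed within block $j$, and set

$$\tilde\lambda=\operatorname*{median}_{1\le j\le5}\ \frac{\hat v_j}{\hat v_j+n(\hat u_j)_+}.$$

The factor $n$ is the full sample size, and $\tilde\lambda$ is used in (1) with the full sample covariance. It needs no knowledge of $q$ or $K$, and its cost is of the same order as forming $S$.

**Theorem 4** (optimality of median shrinkage). *There is a universal constant $c$ such that, for $n\ge10$ and every law of $x$,*

$$m(\tilde\lambda)\le c\inf_{L\ge1}\{\eta(L)+L\rho\}.$$

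*Moreover, $m(\tilde\lambda)\to0$ whenever **L** and **N** hold. For $q\ge4$, $K\ge8$ and $n\ge10$,*

$$\inf_{\check\lambda}\sup_{\mathcal M(q,K)}m(\check\lambda)\ \asymp\ \sup_{\mathcal M(q,K)}m(\tilde\lambda)\ \asymp\ \min(\sqrt n,p)^{-\frac{q-4}{q-2}},$$

*where the infimum runs over all estimators and the constants depend only on $q$ and $K$.*

At $q=4$ no estimator is uniformly consistent. Comparing exponents with Theorem 3 shows that the standard formula is rate-optimal for all $n,p$ exactly when $q\ge(9+\sqrt{17})/2\approx6.56$.

**Orthogonal complement shrinkage** Bartz and Müller propose to shrink only on the orthogonal complement of the leading sample eigendirections. Their Theorem 5 proves consistency for one removed direction, one large eigenvalue and sixteenth moments.

Fix $k\ge0$, and let $P$ be an orthogonal projection of rank at least $p-k$. Let $\hat\lambda_P$ be the formula (3) applied to the data $Px_s$ within the range of $P$. Let $\lambda_P^\circ\in[0,1]$ minimize the realized loss

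$$\Big\|PCP-(1-\lambda)PSP-\lambda\frac{\operatorname{tr}(PS)}{\operatorname{tr}P}P\Big\|^2 .$$

**Assumption O** (tails relative to the residual variance). *We have $\tau_k=\sum_{i>k}\gamma_i>0$, and $|x|^4/\tau_k^2$ is uniformly integrable along the sequence of models.*

**Theorem 5** (uniform consistency on orthogonal complements). *Let **O** hold and let $n,p\to\infty$ at any relative rate. Then*

$$\sup_{\operatorname{rank}P\ge p-k}|\hat\lambda_P-\lambda_P^\circ|\to0$$

*in mean square. Without the restriction of the two intensities to $[0,1]$, the convergence holds in probability.*

The directions, and their number up to $k$, may therefore be chosen from the data in any way. The assumptions of [2, Theorem 5] imply **O** for $k=1$, because they give $\mathbb E|x|^8=O(p^4)$ and bound $\gamma_2,\dots,\gamma_p$ away from zero.

## 6 Illustrative examples

Let $e_1,\dots,e_p$ be the standard basis.

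**Example I: dependent factors** Let $y_i=\sqrt{\gamma_i}\,\sigma_i|\xi_i|$, where the $\xi_i$ are independent standard normal variables and the $\sigma_i$ are signs independent of them. Let the signs be uniform subject to $\sigma_1\sigma_2\sigma_3\sigma_4=1$, and let $\gamma_1,\dots,\gamma_4$ be of order $p$. Then $\operatorname{Cov}(y_1y_2,y_3y_4)\asymp p^2$, so A3′ fails. The $y_i$ are uncorrelated with Gaussian marginals, so Corollary 1 applies.

**Example II: full shrinkage** Let $x=\pm Re_j$, with an independent sign, a radius $R$, and an independent uniform index $j$. Suppose $p/n^2\to\infty$. With probability tending to one, all sampled indices differ, and then $\hat u\le0$ and $\hat\lambda=\lambda^*=1$. This holds whatever the tails of $R$, so part 2 of Theorem 2 needs its condition on $\lambda^*$.

**Example III: the cap** Suppose every vector in $\{\pm1\}^p$ has positive probability and $n=p$ is a power of two. With positive probability the data form a Hadamard matrix, so that $S=T$ and $\hat v>0$. The uncapped formula is then infinite.

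## 7 Discussion

In high dimensions, the consistency of analytic shrinkage is decided by tails, whatever the dependence between coordinates. For $n=O(p^2)$ and $\lambda^*$ away from one, Lindeberg's condition is the exact requirement in probability. Uniform consistency in mean square over $\mathcal M(q,K)$ needs $q>6$ for the standard formula and $q>4$ for its median version.

Our results concern the intensity for centered iid data; the median does not make $S$ itself robust. The lower bounds are worst-case statements over $\mathcal M(q,K)$. Faster rates may hold in smaller classes, including the class defined by A6. We have not optimized constants or run experiments.

# Supplemental Material

## S Proofs

We use three published inequalities for centered iid variables $\xi_1,\dots,\xi_n$. The constant $c_r$ depends only on $r$.

- **von Bahr–Esseen** [11]. For real $\xi$ and $1\le b\le2$: $\mathbb E|\sum\xi_s|^b\le2n\mathbb E|\xi|^b$.
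- **Fuk–Nagaev** [12]. For real $\xi$, $r\ge2$ and $t>0$: $\mathbb P(\sum\xi_s\ge t)\le c_rnt^{-r}\mathbb E|\xi|^r+\exp\{-t^2/(c_rn\mathbb E\xi^2)\}$.
- **Rosenthal** [13]. For $\xi$ in a Hilbert space and $r\ge2$: $\mathbb E\|\sum\xi_s\|^r\le c_r\{(n\mathbb E\|\xi\|^2)^{r/2}+n\mathbb E\|\xi\|^r\}$.

The letter $c$ denotes constants which may change from line to line. Write

$$g=1-1/p,\qquad r=q/2,\qquad a=\frac{q-4}{q-2}=\frac{r-2}{r-1}.$$

Since $\|Z\|^2=g|x|^4$, we have

$$g\,\mathbb E|x|^4=v+d^2. \tag{4}$$

All statements are invariant under rescaling of $x$. We take $v=1$, except in the explicit constructions and in the proofs of Corollary 1 and Theorem 5. Put $N=1/\lambda^*=1+nd^2$ and $Y=\|W\|^2$. The covariance operator $\mathcal K$ of $W$ then has trace one and operator norm $\kappa\le1$.

### S.1 Proof of Theorem 1

Since $W$ is symmetric and traceless, it suffices to consider such matrices $A$, with $\|A\|=1$. Then $\langle W,A\rangle=x^\top Ax-\langle D,A\rangle$.

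We bound one factor of a fourth moment by the length of $x$, a standard step in covariance estimation (cf. [14]). We have $(x^\top Ax)^2\le|x|^2|Ax|^2$ and $\mathbb E|Ax|^2\le\gamma_1$. On $\{\|W\|\le L\}$, we also have $|x|^2\le\sqrt2(L+d)$. Hence

$$\kappa\le\eta(L)+2d^2+2\sqrt2\,(L+d)\gamma_1 .$$

By (4), $(\operatorname{tr}C)^2\le\mathbb E|x|^4\le2N$. Also $d\le\sqrt{N/n}$. Therefore

$$\gamma_1\le d+p^{-1}\operatorname{tr}C\le(1+\sqrt2)\rho\sqrt N,\qquad L+d\le2L\sqrt N,\qquad d^2\le L\rho N .$$

Insert these bounds and divide by $N\ge1$. The claim follows from $2+4\sqrt2(1+\sqrt2)<16$. $\square$

### S.2 Proof of Theorem 2

We begin with two lemmas, which are also used for Theorems 3 and 4.

Compute $\hat v,\hat u$ from $\ell$ observations, where $\max(2,n/10)\le\ell\le n$. Put

$$\Delta=\hat v+n\hat u_+,\qquad\delta=|N\hat v/\Delta-1|,\qquad\delta_v=|\hat v-1|,\qquad\delta_u=n|\hat u-d^2|/N,$$

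with $\hat v/\Delta=1$ if $\Delta=0$. For $\ell=n$, $\delta$ is the relative error of $\hat\lambda$. Always $\delta\le\max(1,N-1)\le N$.

**Lemma 1** (error decomposition). *With a universal constant $c$:*

(a) *If $\Delta>0$, then $\delta\le N(\delta_v+\delta_u)/\Delta$. If $\delta_v/N+\delta_u\le1/2$, then $\delta\le2(\delta_v+\delta_u)$.*

(b) *$\mathbb E\delta_u^2\le400\kappa/N$.*

(c) *$\mathbb E\min(\delta,1)^2\le c\{\kappa/N+\eta(L)+L^2/n\}$ for $L\ge1$.*

(d) *$\mathbb P(\delta>t)\le c/t$ for $t\ge1$.*

*Proof.* Part (a) follows from

$$N\hat v-\Delta=(N-1)(\hat v-1)+n(d^2-\hat u_+),\qquad|\Delta-N|\le\delta_v+N\delta_u .$$

For (b), let $B=\{\ell(\ell-1)\}^{-1}\sum_{s\ne t}\langle W_s,W_t\rangle$. The Hoeffding decompositions of the two estimates are

$$\hat v=\bar Y-B,\qquad\hat u=d^2+2\langle D,\bar W\rangle+B. \tag{5}$$

The term $B$ is uncorrelated with every square-integrable function of a single observation, and $\mathbb EB^2=2\operatorname{tr}\mathcal K^2/\{\ell(\ell-1)\}$. Thus, for any law,

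$$\operatorname{Var}\hat u\le4\|\mathcal K\|_{op}\big(d^2/\ell+\operatorname{tr}\mathcal K/\ell^2\big). \tag{6}$$

This gives (b).

For (c), part (a) implies $\min(\delta,1)^2\le8\min(\delta_v,1)^2+8\delta_u^2$. Write $\bar Y-1=A_1+A_2$, where $A_1$ and $A_2$ are the centered means of $Y\mathbf 1\{Y\le L^2\}$ and $Y\mathbf 1\{Y>L^2\}$. Then

$$\mathbb E\min(\delta_v,1)^2\le3\,\mathbb E(A_1^2+|A_2|+B^2)\le3\{L^2/\ell+2\eta(L)+4/\ell^2\}.$$

For (d), we may assume $t\le N$. By (a), $\delta>t$ requires $\delta_u>1/4$ or $\delta_v>t/4$. The first event has probability at most $6400/N\le6400/t$. The second has probability at most $8/t$, because $\hat v\ge0$ has mean one. $\square$

The lower bounds use Le Cam's two-point method.

**Lemma 2** (two close models). *For $q\ge4$ and $n,p\ge2$, there are two laws in $\mathcal M(q,8)$ whose $n$-fold products have total variation distance at most $1/8$. Their optimal intensities are at most $144/145$ and differ by at least $(\rho/4)^{a/2}/324$. For $q=4$, both satisfy $\|W\|\le32p\sqrt v$.*

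*Proof.* Put

$$\sigma=\frac1{2(p-1)},\qquad t_0=\frac1{4\sqrt n},\qquad\rho_0=\sigma+t_0\in[\rho/4,1],\qquad M=4\rho_0^{-1/(r-1)} .$$

For $t\in[t_0,2t_0]$, let $\pi_t=(\sigma+t)/M\le1/4$. Let $x$ be an independent random sign times a vector which equals

- $e_j$ with probability $\sigma$, for each $j=2,\dots,p$;
- $\sqrt M e_1$ with probability $\pi_t$;
- zero with probability $1/2-\pi_t$.

Then $C=\sigma I+te_1e_1^\top$ and $d^2=gt^2$. By (4), $v=gG(t)$, where

$$G(t)=\tfrac12+(\sigma+t)M-t^2\in[\tfrac12,9].$$

Hence $v\ge1/4$. Also $\mathbb E|x|^{2r}\le\frac12+2\rho_0M^{r-1}\le4^r$, so the law is in $\mathcal M(q,8)$. For $q=4$ we have $M\le8p$, and thus $\|W\|\le2M\le32p\sqrt v$.

The optimal intensity is $1/(1+f(t))$, where $f(t)=nt^2/G(t)\in[1/144,1/2]$. Since $G(t)/t$ decreases, $f(t)/t$ increases. Take $h=\rho_0^{a/2}\le1$ and $t_1=(1+h)t_0$. Then $f(t_1)-f(t_0)\ge h/144$, so the intensities differ by at least $h/324$.

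The $\chi^2$-divergence of the law at $t_1$ from the law at $t_0$ is

$$\Big(\frac{ht_0}M\Big)^2\Big(\frac1{\pi_{t_0}}+\frac1{1/2-\pi_{t_0}}\Big)\le\frac{2h^2t_0^2}{M\rho_0}=\frac1{32n}.$$

The Kullback–Leibler divergence of the products is therefore at most $1/32$. Pinsker's inequality completes the proof. $\square$

**Parts 1 and 3** Under **L** there are $L_n\ge1$ with $L_n=o(\sqrt n)$ and $\eta(L_n)\to0$. Lemma 1(c) then gives part 1. If $n=O(p^2)$, then $L_n\rho\to0$, and Theorem 1 gives **N**.

If $n/p^2\to\infty$, the two sequences from Lemma 2 with $q=4$ satisfy **L**. An estimator which is ratio-consistent on both would distinguish them with error probabilities tending to zero. This contradicts the bound on the total variation distance.

**Part 2** Let $\ell=n$. By passing to subsequences, we may assume $N\to N_\infty\in(1,\infty]$. With probability tending to one, $\hat\lambda<1$ and hence $\hat u>0$. On this event $\Delta=n\|\bar Z\|^2$, and

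$$\Phi:=n(\hat u-d^2\hat v)$$

satisfies $|\Phi|=\delta\Delta$. Since $\mathbb E\,n\|\bar Z\|^2=N$, we obtain

$$\frac\Phi N=\frac{n(\hat u-d^2)}N-\Big(1-\frac1N\Big)(\hat v-1)\to0\quad\text{in probability}. \tag{7}$$

We must exclude a cancellation between the two terms.

*Conditioning.* For fixed $M\ge2$, the event $\{\max_sY_s\le M^2n\}$ has probability at least $1-M^{-2}$. Let $\mathbb P_M$ be the law conditional on it. Convergence in probability carries over to $\mathbb P_M$, under which the observations are still iid. Let $w$ and $\mathcal K_M$ be the conditional mean and covariance operator of $W$. From $\mathbb EW=0$ and $\mathbb EY=1$ we get

$$\|w\|\le\frac2{M\sqrt n},\qquad\mathbb E_MY^j\le2(M^2n)^{j-1}\quad(j=1,2,3).$$

By Rosenthal's inequality, $\bar Y$ and $n\|\bar W\|^2$ are bounded in $L^3(\mathbb P_M)$ as $n\to\infty$.

*The error $\delta_u$ vanishes.* If $N_\infty=\infty$, then **N** holds, and $\delta_u\to0$ in probability by Lemma 1(b). Suppose now that $N_\infty<\infty$. By (5),

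$$\Phi=\sum_s\{2\langle D,W_s\rangle-d^2(Y_s-1)\}+(1+d^2)nB .$$

As $nd^2$ is bounded, $|\Phi|\le c(1+\bar Y+n\|\bar W\|^2)$. So $\Phi$ is bounded in $L^3(\mathbb P_M)$, and (7) yields $\operatorname{Var}_M\Phi\to0$.

Up to a sum of functions of single observations, $\Phi$ equals

$$\frac{1+d^2}{n-1}\sum_{s\ne t}\langle W_s-w,W_t-w\rangle .$$

Under $\mathbb P_M$ this term is uncorrelated with that sum, and its variance is at least $2\operatorname{tr}\mathcal K_M^2$. Hence $\|\mathcal K_M\|_{op}\to0$. Applying (6) under $\mathbb P_M$ gives $\operatorname{Var}_M(n\hat u)\to0$. In addition,

$$|\mathbb E_M\,n\hat u-nd^2|=n\big|\|D+w\|^2-d^2\big|\le4\sqrt N/M+4/M^2 .$$

Letting first $n$ and then $M$ tend to infinity shows that $\delta_u\to0$ in probability under the original law.

*Conclusion.* By (7) and $N_\infty>1$, $\hat v\to1$ in probability. Since $\mathbb EB^2\to0$, also $\bar Y\to1$. The last step is the classical converse to the weak law for nonnegative arrays.

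Take $M=2$. By the $L^3$ bound, $\bar Y\to1$ in $L^2(\mathbb P_2)$. Thus $\mathbb E_2Y\to1$ and $\mathbb E_2Y^2/n\to0$. As $\mathbb P(Y\le4n)\to1$, the first limit gives $\eta(2\sqrt n)\to0$. Consequently

$$\eta(\epsilon\sqrt n)\le\eta(2\sqrt n)+\frac{\mathbb E_2Y^2}{\epsilon^2n}\to0,$$

which is **L**. If $N_\infty<\infty$, then $\kappa\le\|\mathcal K_2\|_{op}+\|w\|^2+\eta(2\sqrt n)\to0$, so **N** holds in this case too. $\square$

### S.3 Proof of Theorem 3

Theorem 1 and Lemma 1(c) give, with a universal constant,

$$\kappa/N+\mathbb E\min(\delta,1)^2\le c\inf_{L\ge1}\{\eta(L)+L\rho\}. \tag{8}$$

Indeed, $L^2/n\le L\rho$ if $L\rho\le1$, and the bound is trivial otherwise.

Now let constants depend on $q$ and $K$. Under **M** we have $d\le K$ and $\mathbb E\|W\|^r\le(2K)^r$, so $\eta(L)\le cL^{2-r}$. The choice $L=\rho^{-1/(r-1)}$ yields

$$\inf_{L\ge1}\{\eta(L)+L\rho\}\le c\rho^a. \tag{9}$$

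**Upper bound** Let $\ell=n$. If $N\le2$, then $\delta\le1$, and (8) and (9) suffice. Suppose $N>2$, so that $nd^2\ge N/2$ and $n^{-1/2}\le d\le K$. Splitting according to whether $\Delta\ge N/8$, Lemma 1(a) gives

$$m(\hat\lambda)\le c\,\mathbb E\delta_u^2+c\,\mathbb E\min(\delta_v,N)^2+N^2\,\mathbb P(\Delta<N/8).$$

The first term is at most $c\rho^a$, by Lemma 1(b), (8) and (9).

For the second term, put $b=\min(r/2,2)$. By (5), the von Bahr–Esseen inequality and $N\le cn$,

$$\mathbb E\min(\delta_v,N)^2\le2N^{2-b}\mathbb E|\bar Y-1|^b+2\mathbb EB^2\le cn^{3-2b}\le c(n^{3-r}+n^{-1}).$$

For the third term, put $\zeta_s=\langle W_s,D\rangle/d$. Then $\mathbb E\zeta^2\le\kappa$ and $\mathbb E|\zeta|^r\le c$. Since $\Delta\ge n\|\bar Z\|^2\ge n(d+\bar\zeta)^2$, the event $\Delta<N/8$ forces $\bar\zeta<-d/2$. The Fuk–Nagaev inequality and $\exp(-y)\le6y^{-3}$ give

$$N^2\,\mathbb P(\Delta<N/8)\le cn^2d^4\Big\{\frac n{(nd)^r}+\frac{\kappa^3}{(nd^2)^3}\Big\}\le cn^{3-r}d^{4-r}+c\kappa/N .$$

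The factor $d^{4-r}$ is monotone on $[n^{-1/2},K]$, so $n^{3-r}d^{4-r}\le c(n^{3-r}+n^{1-r/2})$. Finally, $n^{-1}\le\rho^a$ and $n^{1-r/2}\le\rho^{r-2}\le\rho^a$. Altogether $m(\hat\lambda)\le c(\rho^a+n^{3-r})$.

**Lower bound for every estimator** Let $\lambda_0^*,\lambda_1^*$ be the intensities in Lemma 2. Pointwise,

$$(\check\lambda-\lambda_0^*)^2+(\check\lambda-\lambda_1^*)^2\ge\tfrac12(\lambda_0^*-\lambda_1^*)^2 .$$

Integrate against the minimum of the two product laws, which has mass at least $7/8$. Relative errors dominate absolute errors because $\lambda^*\le1$. Hence, for a universal $c_0>0$,

$$\inf_{\check\lambda}\sup_{\mathcal M(q,K)}m(\check\lambda)\ge c_0\rho^a. \tag{10}$$

**Lower bound for the analytic formula** For $n<100$, (10) already dominates a constant multiple of $n^{3-r}$. For $n\ge100$, let $x=\pm\sqrt U e_1$ with an independent random sign. Here $U=1$ with probability $1/2$, $U=n$ with probability $n^{-r}$, and $U=0$ otherwise. Then

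$$\mathbb EU^r=\tfrac32,\qquad\operatorname{Var}U=\tfrac14+n^{2-r}(1-n^{-1}-n^{-r})\in[\tfrac14,\tfrac54].$$

Since $v=g\operatorname{Var}U$ and $d^2=g(\mathbb EU)^2\ge g/4$, the law is in $\mathcal M(q,8)$ and $\lambda^*\le5/n$.

With probability at least $n^{1-r}/2$, exactly one $U_s$ equals $n$. In that case $\bar U\le2$ and

$$\hat\lambda\ge\frac{(n-2)^2}{4n(n-1)}\ge\frac15 .$$

The relative error is then at least $n/50$, so $m(\hat\lambda)\ge n^{3-r}/5000$. Together with (10), this proves the theorem. $\square$

**Proof of Corollary 1** Let $\tau=\operatorname{tr}C$. Minkowski's inequality and A6 give

$$(\mathbb E|x|^8)^{1/4}\le\sum_i(\mathbb Ey_i^8)^{1/4}\le(1+\alpha_8)^{1/4}(1+\alpha_4)^{1/2}\tau .$$

By (4), $v=g\operatorname{Var}|x|^2+\tau^2-\operatorname{tr}C^2$. Write $\gamma_1=(1-t)\tau$, so that $\tau^2-\operatorname{tr}C^2\ge t\tau^2$. The triangle inequality for standard deviations, applied to $|x|^2=y_1^2+\sum_{i>1}y_i^2$, gives

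$$v/\tau^2\ge t+\tfrac12\big(\sqrt{\beta_4}\,(1-t)-\sqrt{\alpha_4}\,t\big)_+^2 .$$

The right side is continuous and positive on $[0,1]$. So **M** holds with $q=8$ and a constant $K$ depending only on $\alpha_4,\alpha_8,\beta_4$. Apply Theorem 3. $\square$

### S.4 Proof of Theorem 4

Use Lemma 1 with $\ell=\lfloor n/5\rfloor$, and put $\mu=\mathbb E\min(\delta,1)^2$. If the relative error of the median exceeds $t$, so do the errors of at least three of the five independent blocks. This has probability at most $10\,\mathbb P(\delta>t)^3$.

For $t\ge1$, Markov's inequality and Lemma 1(d) give $\mathbb P(\delta>t)\le\min(\mu,c/t)$. Hence

$$m(\tilde\lambda)\le10\int_0^12t\,\mathbb P(\delta>t)\,dt+10\int_0^\infty2t\min(\mu,c/t)^3\,dt=(10+30c^2)\mu .$$

The first claim now follows from (8). Under **L** and **N**, Lemma 1(c) gives $\mu\to0$, which is the second claim. The minimax statement follows from (9) and (10). $\square$

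### S.5 Proof of Theorem 5

Rescale so that $\tau_k=1$. Then $\mathbb E|x|^4$ and $\operatorname{tr}C$ are bounded. All stochastic orders below are uniform in $P$. The map

$$\Pi_PA=PAP-\frac{\operatorname{tr}(PA)}{\operatorname{tr}P}P$$

is an orthogonal projection for the Frobenius inner product. Put

$$F=\sqrt n(S-C),\qquad H_P=\sqrt n\,\Pi_PC,\qquad\hat v_P=\frac1{n-1}\sum_s\|\Pi_P(x_sx_s^\top-S)\|^2 .$$

Before restriction to $[0,1]$, the difference of the two intensities is

$$\frac{\hat v_P-\|\Pi_PF\|^2-\langle\Pi_PF,H_P\rangle}{\|\Pi_PF+H_P\|^2}. \tag{11}$$

Restriction to $[0,1]$ is a bounded contraction, so it suffices to show that (11) is $o_{\mathbb P}(1)$.

**Reduction** We have $\mathbb E\|F\|^2\le\mathbb E|x|^4$ and $\hat v_P\le(n-1)^{-1}\sum_s|x_s|^4$. Let $\theta=\rho^{1/3}\to0$. For projections with $\|H_P\|>1/\theta$, (11) is therefore $O_{\mathbb P}(\theta)$.

From now on consider only projections with $\|H_P\|\le1/\theta$, and only those $n$ for which one exists. For these,

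$$\|PCP\|_{op}\le\rho/\theta+\operatorname{tr}C/(p-k)=O(\theta^2).$$

By the Courant–Fischer theorem, $\gamma_{k+1}\le\theta$ for large $n$. Let $Q$ project onto the eigenvectors of $C$ with eigenvalues above $\theta$. Then $\operatorname{rank}Q\le k$ and $Q\preceq C/\theta$, so

$$\|PQ\|_{op}^2=O(\theta). \tag{12}$$

**Noise which does not depend on $P$** Set $L=\theta^{-1/2}$ and

$$x'=(I-Q)x\,\mathbf 1\{|x|^2\le L\},\quad C'=\mathbb Ex'x'^\top,\quad W'=x'x'^\top-C',\quad F'=n^{-1/2}\sum_sW_s'.$$

The number $\omega=\mathbb E|x'|^4$ is bounded, and $\omega\ge(\operatorname{tr}C')^2\ge1-o(1)$. Since $C'\preceq\theta I$,

$$\|W'\|\le2L,\qquad\mathbb E\|W'\|^2=\omega-O(\theta),\qquad\mathbb EW'^2\preceq L\theta I,\qquad\mathbb E\langle W',A\rangle^2\le L\theta\|A\|^2 .$$

Expanding the sums, and using $\operatorname{tr}(W_1'W_2'W_1'W_2')\le\operatorname{tr}(W_1'^2W_2'^2)$, gives

$$\max\{\operatorname{Var}\|F'\|^2,\ \mathbb E\operatorname{tr}F'^4\}\le4L^2\omega/n+3L\theta\omega\to0 .$$

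Also $\mathbb E(\operatorname{tr}F')^2\le\omega$. Thus

$$\|F'\|^2=\omega+o_{\mathbb P}(1),\qquad\|F'\|_{op}=o_{\mathbb P}(1),\qquad\operatorname{tr}F'=O_{\mathbb P}(1). \tag{13}$$

**The projected noise** Let $F''=(I-Q)F(I-Q)$. Then

$$\|\Pi_P(F-F'')\|\le2\|PQ\|_{op}\|F\|,\qquad\mathbb E\|F''-F'\|^2\le\mathbb E[|x|^4\mathbf 1\{|x|^2>L\}]\to0,$$

and

$$\|F'-\Pi_PF'\|\le\sqrt{2k}\,\|F'\|_{op}+\frac{|\operatorname{tr}F'|+k\|F'\|_{op}}{\sqrt{p-k}} .$$

By (12) and (13), $\|\Pi_PF-F'\|=o_{\mathbb P}(1)$.

**The variance estimate** We have

$$\frac{n-1}n\hat v_P=\Big(1-\frac1{\operatorname{tr}P}\Big)\frac1n\sum_s|Px_s|^4-\|\Pi_PS\|^2,$$

and $\|\Pi_PS\|\le(\|F\|+1/\theta)/\sqrt n=o_{\mathbb P}(1)$. By **O**, observations with $|x_s|^2>L$ contribute $o_{\mathbb P}(1)$ to the average. For the others, $Px_s-x_s'=PQx_s-(I-P)x_s'$, so

$$\big||Px_s|^4-|x_s'|^4\big|\le4|x_s|^4\|PQ\|_{op}+4|x_s|^2\sqrt L\,|(I-P)x_s'| .$$

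The average of the right side is $o_{\mathbb P}(1)$. This follows from (12), the Cauchy–Schwarz inequality and

$$\frac Ln\sum_s|(I-P)x_s'|^2\le kL\big(\theta+\|F'\|/\sqrt n\big)=o_{\mathbb P}(1).$$

The average of $|x_s'|^4$ has mean $\omega$ and variance at most $L^2\omega/n\to0$. Hence $\hat v_P=\omega+o_{\mathbb P}(1)$.

**The cross term** By compactness, some deterministic $P_0$ minimizes $\|H_P\|$. Each $H_P$ differs from $\sqrt nC$ by a multiple of $I$ plus a matrix of rank at most $2k$. Therefore

$$H_P-H_{P_0}=tI+A,\qquad\operatorname{rank}A\le4k,\qquad\|tI+A\|\le2\|H_P\| .$$

Here $t$ is an eigenvalue of $tI+A$ of multiplicity at least $p-4k$. For large $p$, it follows that $|t|\sqrt p\le3\|H_P\|$ and $\|A\|\le5\|H_P\|$. Since $\mathbb E\langle F',H_{P_0}\rangle^2\le L\theta\|H_{P_0}\|^2$, (13) gives

$$|\langle F',H_P\rangle|\le|\langle F',H_{P_0}\rangle|+\Big(\frac{3|\operatorname{tr}F'|}{\sqrt p}+10\sqrt k\,\|F'\|_{op}\Big)\|H_P\|=o_{\mathbb P}(1)\|H_P\| .$$

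**Conclusion** The numerator of (11) is $o_{\mathbb P}(1)(1+\|H_P\|)$. The denominator is $\omega+\|H_P\|^2+o_{\mathbb P}(1)(1+\|H_P\|)$, with $\omega\ge1-o(1)$. Their ratio tends to zero in probability, uniformly in $P$. $\square$
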